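\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ic}{\mathbin{\square}}
\newcommand{\Ball}{\mathbb{B}}
\allowdisplaybreaks[1]

\begin{document}

\title{A characterization of the Moreau--Yosida regularizations that preserve smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a \textsc{Hilbert} space, the classical \textsc{Moreau--Yosida} regularization of a smooth convex function $f$ is as smooth as $f$. We ask when this remains true for
\[
f_\varepsilon(u)=\inf_{v\in X}\Big\{\frac{1}{p\varepsilon^{p-1}}\|u-v\|^p+f(v)\Big\},\qquad u\in X,
\]
and, more generally, for the infimal convolution with a strictly convex, superlinear kernel $g$. On $\R^n$, $n\ge2$, we determine all kernels that preserve a given \textsc{H\"older} class. For $k\geq4$, the class $C^k$ is preserved if and only if the conjugate $g^*$ is of class $C^k$. For the \textsc{H\"older} classes from $C^{2,\alpha}$ up to $C^{3,1}$ there is exactly one further mechanism: the kernel itself is smooth and its gradient is quasiconformal. This settles the question for every $p$ and every strictly convex norm on $\R^n$. On a \textsc{Hilbert} space of dimension at least two, the highest order of smoothness preserved is $\min\{p,4\}$ for $p>2$ and $p^*=p/(p-1)$ for $p<2$, except that nothing is lost when $p^*$ is an even integer.
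\end{abstract}

\noindent\textbf{Keywords} \textsc{Moreau--Yosida} regularization $\cdot$ Infimal convolution $\cdot$ Higher regularity $\cdot$ Quasiconformal gradient $\cdot$ Convex analysis

\section{Introduction}

\subsection{Preliminaries and notation}

Throughout, $X$ is a real reflexive \textsc{Banach} space with dual $(X^*,\|\cdot\|_*)$, and $\Ball(x,r)$ is the closed ball. Derivatives are meant in the sense of \textsc{Fr\'echet}. On $\R^n$, we write $|\cdot|$ for the Euclidean norm and identify derivatives with gradients. The infimal convolution of $f$ and $g$ is
\[
(f\ic g)(u)=\inf_{v\in X}\{f(v)+g(u-v)\}.
\]
By a \emph{kernel} we mean a continuous, convex, superlinear function $g:X\to\R$ whose conjugate $g^*$ belongs to $C^1(X^*)$. The kernels on $\R^n$ are precisely the strictly convex, superlinear functions. For $p>1$ and $\varepsilon>0$, the \emph{$p$-\textsc{Moreau--Yosida} regularization} is $f_\varepsilon=f\ic g$ with
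\begin{equation}\label{eq:pkernel}
g=\frac{1}{p\varepsilon^{p-1}}\|\cdot\|^p,\qquad g^*=\frac{\varepsilon}{p^*}\|\cdot\|_*^{p^*},\qquad p^*=\frac{p}{p-1}.
\end{equation}
This $g$ is a kernel if $X$ is a strictly convex space of finite dimension, a \textsc{Hilbert} space, or a space $L^r$ with $1<r<\infty$.

For $s>1$, write $s=m+\alpha$ with $m\in\mathbb N$ and $0<\alpha\le1$. We denote by $\Lip^s$ the class $C^{m,\alpha}_{\rm loc}$, and by $[\phi]_s$ the $\alpha$-\textsc{H\"older} constant of $D^m\phi$ on a specified set. In particular, $\Lip^4=C^{3,1}_{\rm loc}$ is strictly larger than $C^4$. We say that $g$ \emph{preserves} a class if $f\ic g$ belongs to it for every convex $f:X\to\R$ in that class.

A convex $C^2$ function $g$ has \emph{bounded eccentricity} on a set $V$ if there is a constant $E$ such that
\begin{equation}\label{eq:ecc}
\|D^2g(z)\|\,\|h\|^2\le E\,D^2g(z)[h,h]\qquad\text{for all }z\in V,\ h\in X.
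\end{equation}
The Hessian is then positive definite or zero at each point of $V$. For a kernel on $\R^n$ and open $V$, condition \eqref{eq:ecc} says that $Dg$ is quasiconformal on $V$; see \textsc{Kovalev \& Maldonado} \cite{KM} for this class of convex functions.

We will use the standard converse of \textsc{Taylor}'s theorem. Suppose that for every $u$ in an open set $U$ there is a continuous polynomial $P_u$ of degree at most $m$ with
\begin{equation}\label{eq:taylor}
|F(u+h)-P_u(h)|\le C\|h\|^s\qquad\text{for }\|h\|\le R,
\end{equation}
where $C$ and $R$ do not depend on $u$. Then $F\in\Lip^s(U)$. Indeed, for $t=\|u'-u\|\le R/2$, the polynomial $P_u(u'-u+\cdot)-P_{u'}$ is $O(t^s)$ on $\Ball(0,t)$, so that $D^iP_{u'}(0)=D^iP_u(u'-u)+O(t^{s-i})$ for $i\le m$. By induction $D^iF(u)=D^iP_u(0)$, and the case $i=m$ is the \textsc{H\"older} condition.

\subsection{Literature review}

\textsc{Bacho} \cite{Ba} has shown that, on a reflexive space with a strictly convex and smooth norm, the $p$-\textsc{Moreau--Yosida} regularization shares the first-order properties of the classical one: it is \textsc{G\^ateaux} differentiable, and its derivative is expressed by the $p$-duality map. Moduli of continuity for the resolvent or for the derivative have been obtained by \textsc{Ba\v{c}\'ak \& Kohlenbach} \cite{BK}, \textsc{Kabgani \& Ahookhosh} \cite{KA}, and \textsc{Kabgani, Zamani \& Ahookhosh} \cite{KZA}. For the second derivative in the Euclidean case $p=2$, see \textsc{Lemar\'echal \& Sagastiz\'abal} \cite{LS}.

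Higher regularity has been studied mainly for \textsc{Minkowski} sums of convex bodies, which are locally described by infimal convolutions. The classes $C^{1,\alpha}$ are always preserved, see \textsc{Krantz \& Parks} \cite{KP} and \textsc{Kiselman} \cite{K3}. A smooth summand of positive curvature causes no loss of smoothness, see, e.g., \textsc{Ghomi} \cite[Section 5]{Gh}. Without curvature, the picture is due to \textsc{Kiselman} \cite{K2} and \textsc{Boman} \cite{B1,B2}. For plane bodies, i.e., for functions of one variable, the class $C^4$ is preserved, the sum of two $C^\infty$ bodies need not be $C^5$, and the sum of two analytic bodies is $C^{6,2/3}$ and in general no better. In higher dimensions, the sum of two smooth bodies need not even be $C^2$. \textsc{Belegradek \& Jiang} \cite{BJ} refine these results and study the effect of rotating one summand.

These works give sufficient conditions and counterexamples. We are not aware of an earlier description of the kernels that preserve a class above $C^{1,1}$, nor of the sharp regularity of $f_\varepsilon$ for $p>2$. The present work provides both. Three ingredients are borrowed. Lemma \ref{le:glaeser} is a form of \textsc{Glaeser}'s inequality \cite{Gl}, part $i)$ of Theorem \ref{thm:suff} is the usual argument for a positively curved summand, and the polynomial \eqref{eq:poly} is modelled on \textsc{Kiselman}'s examples of nonsmooth shadows \cite{K1}.

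\section{Main result}

A regularization makes a rough function smoother, but can it make a smooth function rougher? For $p>2$, the Hessian of the kernel \eqref{eq:pkernel} vanishes at the origin, so the implicit function theorem gives no answer near the minimizers of $f$. We begin with the first-order theory, which also fixes the notation for all proofs.

\begin{lem}\label{le:basic}
Let $g$ be a kernel and let $f\in C^1(X)$ be convex. Then $F=f\ic g$ is convex and of class $C^1$. The infimum defining $F(u)$ is attained at a unique point $J(u)$, the map $J$ is continuous, and $DF=Df\circ J$. Moreover, $x=J(u)$ if and only if $u=x+Dg^*(Df(x))$.
\end{lem}

\begin{proof}
Convexity of $F$ is standard, and minimizers exist by the direct method. A point $x$ is a minimizer if and only if $\xi:=Df(x)\in\partial g(z)$, where $z:=u-x$. This is equivalent to $z=Dg^*(\xi)$. For such a point, the functions
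\[
\tilde f(k)=f(x+k)-f(x)-\langle\xi,k\rangle,\qquad
\tilde g(w)=g(z+w)-g(z)-\langle\xi,w\rangle
\]
are nonnegative, and
\begin{equation}\label{eq:tilde}
\tilde F(h):=F(u+h)-F(u)-\langle\xi,h\rangle=\inf_{k\in X}\{\tilde f(k)+\tilde g(h-k)\}.
\end{equation}
Hence $0\le\tilde F(h)\le\tilde f(h)=o(\|h\|)$, so $DF(u)=\xi$. A differentiable convex function has a continuous derivative, and therefore $x=u-Dg^*(DF(u))$ is unique and continuous in $u$.
\end{proof}

The bound $0\le\tilde F\le\tilde f$ and \eqref{eq:taylor} show that every kernel preserves $\Lip^s$ for $1<s\le2$. We therefore assume $s>2$. The next lemma says that, in a direction in which a convex function has a small Hessian, the Hessian varies slowly.

\begin{lem}\label{le:glaeser}
Let $2<s\le4$ and $\rho>0$. Let $\phi$ be convex and of class $\Lip^s$ near $\Ball(x,\rho)$, with $[\phi]_s\le M$ on this ball. Put $Q(k)=D^2\phi(x)[k,k]+2M\rho^{s-2}\|k\|^2$. Then, for $k\in X$ and $\|w\|\le\rho$,
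\begin{itemize}
\item[$i)$] $\|D^3\phi(x)[k,k,\cdot]\|_*\le Q(k)/\rho$, provided that $s>3$,
\item[$ii)$] $|D^2\phi(x+w)[k,k]-D^2\phi(x)[k,k]|\le(\|w\|/\rho)^{s/2-1}Q(k)$,
\item[$iii)$] $\|D\phi(x+w)-D\phi(x)-D^2\phi(x)w\|_*\le Q(w)/\rho+M\|w\|^{s-1}$.
\end{itemize}
\end{lem}

\begin{proof}
For $s\le3$, the assertions follow directly from the \textsc{H\"older} condition on $D^2\phi$. For $s>3$, we have
\[
|D^2\phi(x+w)[k,k]-D^2\phi(x)[k,k]-D^3\phi(x)[k,k,w]|\le M\|w\|^{s-2}\|k\|^2 .
\]
Taking $\|w\|=\rho$ and using $D^2\phi(x\pm w)\ge0$, we obtain
\[
\rho\,\|D^3\phi(x)[k,k,\cdot]\|_*\le D^2\phi(x)[k,k]+M\rho^{s-2}\|k\|^2,
\]
which gives $i)$. The two displays together give $ii)$, because $s/2-1\le\min\{1,s-2\}$. Finally, $iii)$ follows from $i)$ and \textsc{Taylor}'s formula.
\end{proof}

We will combine $iii)$ with the elementary inequality
\begin{equation}\label{eq:four}
\rho^{s-3}t^2+t^{s-1}\le2\rho^{s/2-1}t^{s/2}\qquad\text{for }0\le t\le\rho,\quad 2<s\le4,
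\end{equation}
which fails for $s>4$. The following theorem describes two ways in which smoothness passes from $f$ to $f\ic g$. Both work in any dimension.

\begin{thm}\label{thm:suff}
Let $g$ be a kernel, let $s>2$, and let $f\in\Lip^s(X)$ be convex. Let $u_0\in X$, $x_0=J(u_0)$, $z_0=u_0-x_0$ and $\xi_0=Df(x_0)$. Then $F=f\ic g$ is of class $\Lip^s$ near $u_0$ in each of the following cases:
\begin{itemize}
\item[$i)$] $g^*$ is of class $\Lip^s$ near $\xi_0$,
\item[$ii)$] $s\le4$, and near $z_0$ the kernel $g$ is of class $\Lip^s$ and has bounded eccentricity.
\end{itemize}
Case $i)$ remains valid with $C^k$, $2\le k\le\infty$, in place of $\Lip^s$, and on $\R^n$ also for real-analytic functions.
\end{thm}

\begin{proof}
Ad $i)$. By Lemma \ref{le:basic}, $J$ is the inverse of $\Phi=I+Dg^*\circ Df$. We have $D\Phi(x_0)=I+SA$ with the nonnegative symmetric operators $A=D^2f(x_0)$ and $S=D^2g^*(\xi_0)$. Write $A=T^*T$, where $T$ maps $X$ into the \textsc{Hilbert} space generated by the form $A$. Since $TST^*\ge0$, the operator $I+TST^*$ is invertible, and hence so is $I+ST^*T$. The inverse function theorem and $DF=Df\circ J$ give the assertion in each of the classes.

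Ad $ii)$. We verify \eqref{eq:taylor}. Since $J$ is continuous, there are $R,M,E>0$ such that the following holds for all $u$ near $u_0$, with $x=J(u)$ and $z=u-x$: we have $[f]_s\le M$ on $\Ball(x,R)$ and $[g]_s\le M$ on $\Ball(z,R)$, inequality \eqref{eq:ecc} holds at $z$, and $\|D^2g(z)\|\le MR^{s-2}$. All constants below depend only on $s,M,E$. Fix $u$, put $A=D^2f(x)$ and $B=D^2g(z)$, and define $\rho\in[0,R]$ by $\|B\|=M\rho^{s-2}$. Lemma \ref{le:glaeser} $ii)$, applied with the radius $\max\{\rho,\|h\|\}$, yields
\begin{equation}\label{eq:far}
0\le\tilde F(h)\le\tilde g(h)\le2M\max\{\rho,\|h\|\}^{s-2}\|h\|^2\qquad\text{for }\|h\|\le R.
\end{equation}
If $\rho=0$, this is the required estimate.

Let $\rho>0$. Then $A+B$ is coercive and thus invertible. For $h\in X$, set $k=(A+B)^{-1}Bh$ and $w=h-k$. This splitting of $h$ minimizes $A[k,k]+B[w,w]$, so that
\begin{equation}\label{eq:split}
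Ak=Bw,\qquad A[k,k]+B[w,w]\le B[h,h]\le M\rho^{s-2}\|h\|^2,\qquad \|k\|+\|w\|\le C\|h\|,
\end{equation}
where the last bound follows from \eqref{eq:ecc}. Define the polynomial
\[
P(h)=\tfrac12\big(A[k,k]+B[w,w]\big)+\tfrac16\big(D^3f(x)[k,k,k]+D^3g(z)[w,w,w]\big),
\]
omitting the cubic part if $s\le3$. We claim that $|\tilde F(h)-P(h)|\le C\|h\|^s$ for $\|h\|\le R$.

First, let $\|h\|\le\theta\rho$, where $\theta>0$ is a small constant. By Lemma \ref{le:glaeser} $ii)$ and \eqref{eq:ecc}, there are $\theta_0\in(0,1)$ and $c>0$ such that $D^2\tilde g[v,v]\ge2c\rho^{s-2}\|v\|^2$ on $\Ball(0,\theta_0\rho)$. For small $\theta$, we have $\|k\|,\|w\|\le\theta_0\rho/2$. Consider the convex function
\[
\Psi(v)=\tilde f(k+v)+\tilde g(w-v),
\]
whose infimum is $\tilde F(h)$. Since $Ak=Bw$, we have $D\Psi(0)=(D\tilde f(k)-Ak)-(D\tilde g(w)-Bw)$. Hence Lemma \ref{le:glaeser} $iii)$, \eqref{eq:split} and \eqref{eq:four} give
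\[
\gamma:=\|D\Psi(0)\|_*\le C\big(\rho^{s-3}\|h\|^2+\|h\|^{s-1}\big)\le C\rho^{s/2-1}\|h\|^{s/2}.
\]
Note that no bound on $\|A\|$ was needed. Furthermore,
\[
\Psi(v)\ge\Psi(0)-\gamma\|v\|+c\rho^{s-2}\|v\|^2\qquad\text{for }\|v\|\le\theta_0\rho/2 .
\]
As $\gamma\le C\theta^{s/2}\rho^{s-1}$, we can fix $\theta$ so small that the right-hand side exceeds $\Psi(0)$ on the boundary of this ball. By convexity, the infimum of $\Psi$ is then its infimum over the ball, whence
\[
0\le\Psi(0)-\tilde F(h)\le\frac{\gamma^2}{4c\rho^{s-2}}\le C\|h\|^s.
\]
\textsc{Taylor}'s formula gives $|\Psi(0)-P(h)|\le C\|h\|^s$, and the claim follows for these $h$.

Second, let $\theta\rho\le\|h\|\le R$. Then $|\tilde F(h)|\le C\|h\|^s$ by \eqref{eq:far}. By \eqref{eq:split} and Lemma \ref{le:glaeser} $i)$, the quadratic part of $P$ is bounded by $C\rho^{s-2}\|h\|^2$ and the cubic part, if present, by $C\rho^{s-3}\|h\|^3$. Both are $O(\|h\|^s)$, which completes the proof.
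\end{proof}

The main theorem states that, in two or more variables, there is no third way.

\begin{thm}\label{thm:main}
Let $n\ge2$, let $g:\R^n\to\R$ be strictly convex and superlinear, and let $s>2$. Then $g$ preserves $\Lip^s$ if and only if, for every $\xi\in\R^n$, at least one of the following conditions holds:
\begin{itemize}
\item[$i)$] $g^*$ is of class $\Lip^s$ near $\xi$,
\item[$ii)$] $s\le4$, and near $Dg^*(\xi)$ the kernel $g$ is of class $\Lip^s$ and has bounded eccentricity.
\end{itemize}
For $4\le k\le\infty$, the kernel $g$ preserves $C^k$ if and only if $g^*\in C^k$. If $g^*\notin C^4$, then there is a real-analytic convex function $f$ with $f\ic g\notin C^4$.
\end{thm}

\begin{proof}
Sufficiency is Theorem \ref{thm:suff}. For necessity, we prove two statements about smooth kernels and then reduce the general case to them. Translating $g$ and adding an affine function to it affect neither statement. We may therefore assume that the point under consideration is $0$, with $g(0)=0$ and $Dg(0)=0$.

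\medskip\noindent
\emph{Step 1. If $2<s\le4$ and a kernel $g\in\Lip^s$ preserves $\Lip^s$, then $g$ has bounded eccentricity near every point.}

Suppose that this fails at $0$. Denote the smallest and the largest eigenvalue of $D^2g(z)$ by $\sigma(z)^{s-2}$ and $\delta(z)^{s-2}$. There are points $z_j'\to0$ with $\delta_j':=\delta(z_j')>0$ and $\sigma(z_j')/\delta_j'\to0$. All applications of Lemma \ref{le:glaeser} below take place in a fixed ball, on which $[g]_s\le M$.

We first move to points where the gradient is not too small. Put $\beta_j=\sigma(z_j')+\delta_j'/j$, so that $\beta_j\to0$ and $\beta_j/\delta_j'\to0$. Let $e$ be a unit eigenvector for the largest eigenvalue at $z_j'$. Lemma \ref{le:glaeser} $ii)$, with the radii $\delta_j'$ and $\beta_j$, shows for large $j$ that
\[
D^2g[e,e]\ge\tfrac12(\delta_j')^{s-2}\quad\text{and}\quad\sigma\le C\beta_j\qquad\text{on }\Ball(z_j',\beta_j).
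\]
Hence $|Dg|\ge\frac12(\delta_j')^{s-2}\beta_j$ at one of the two points $z_j'\pm\beta_je$, which we call $z_j$. Set
\[
\xi_j=Dg(z_j),\qquad r_j=|\xi_j|^{1/(s-1)},\qquad d_j=\min\{r_j,\delta(z_j)\},\qquad y_j=\sqrt{\beta_jd_j}.
\]
Then $z_j\to0$, $0<r_j\to0$ and $d_j/\beta_j\to\infty$. Consequently,
\begin{equation}\label{eq:scales}
\sigma(z_j)/y_j\to0\qquad\text{and}\qquad\theta_j:=(y_j/d_j)^{s/2-1}\to0.
\end{equation}
Passing to a subsequence, we assume that $\theta_j\le1$ and $r_{j+1}\le r_j/4$. Let $e_1^j,e_2^j$ be orthonormal eigenvectors of $D^2g(z_j)$ for the largest and the smallest eigenvalue, respectively. We define the convex functions
\[
\phi_j(v)=d_j^{s-2}\langle\nu_j,v\rangle^2+|v|^s,\qquad\nu_j=e_1^j+\theta_je_2^j .
\]

Next, we insert all $\phi_j$ into one convex function. Let $f_0(x)=|x|^s/s$ and $x_j=r_j\xi_j/|\xi_j|$, so that $Df_0(x_j)=\xi_j$. Let $\ell_j$ be the affine tangent of $f_0$ at $x_j$. The balls $U_j=\Ball(x_j,r_j/2)$ are pairwise disjoint, and for $|v|\le r_j/2$ we have
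\[
\tfrac18r_j^{s-2}|v|^2\le(f_0-\ell_j)(x_j+v)\le4r_j^{s-2}|v|^2,\qquad0\le\phi_j(v)\le r_j^s .
\]
Choose a smooth convex function $\chi$ with $\chi(t)=|t|$ for $|t|\ge1$, and put $\mu(a,b)=\frac12(a+b+\chi(a-b))$. Then $\mu$ is smooth, convex, nondecreasing in each variable, and equal to $\max\{a,b\}$ for $|a-b|\ge1$. With $\eta=10^{-3}$, we define
\[
f=\ell_j+\eta r_j^s\,\mu\Big(\frac{f_0-\ell_j}{\eta r_j^s},\,2+\frac{\phi_j(\cdot-x_j)}{r_j^s}\Big)\quad\text{on }U_j,
\]
and $f=f_0$ elsewhere. The above bounds show that $f=f_0$ on $U_j\setminus\Ball(x_j,r_j/4)$ and that
\begin{equation}\label{eq:local}
f(x_j+v)=\ell_j(x_j+v)+2\eta r_j^s+\eta\phi_j(v)\qquad\text{for }|v|\le r_j/100 .
\end{equation}
As functions of $(x-x_j)/r_j$, both arguments of $\mu$ are bounded in $C^{m,\alpha}(\Ball(0,1/2))$, uniformly in $j$. Hence $f-f_0=\sum_j\psi_j$, where the $\psi_j$ have disjoint supports and satisfy $\|D^i\psi_j\|_\infty\le Cr_j^{s-i}$ for $i\le m$ and $[\psi_j]_s\le C$. The series converges in $C^m$, and at most two terms contribute to any difference $D^m(f-f_0)(x)-D^m(f-f_0)(x')$. Thus $f\in\Lip^s$. Moreover, $f$ is of class $C^2$ and locally convex away from the origin, so it is convex.

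By assumption, $F=f\ic g\in\Lip^s$. Since $Df(x_j)=Dg(z_j)$, the points $u_j=x_j+z_j\to0$ satisfy $J(u_j)=x_j$. We now drop the index $j$, write $\sigma,\delta$ for $\sigma(z_j),\delta(z_j)$, and use \eqref{eq:tilde} at $u=u_j$. For large $j$, \eqref{eq:local} gives $\tilde f=\eta\phi$ on $\Ball(0,y)$. Put $\tau=\theta y$, so that $d^{s-2}\tau^2=y^s$.

The vector $k=t(e_1-e_2/\theta)$ is orthogonal to $\nu$. Therefore, for fixed $j$ and $t\to0$,
\[
\tilde F(te_1)\le\eta|k|^s+\tilde g(te_2/\theta)=\frac{\sigma^{s-2}}{2\theta^2}\,t^2+o(t^2).
\]
Together with \eqref{eq:scales}, this gives
\begin{equation}\label{eq:small}
D^2F(u)[e_1,e_1]\,\tau^2\le\sigma^{s-2}y^2=o(y^s)\qquad\text{as }j\to\infty.
\end{equation}
On the other hand, we claim that, for large $j$,
\begin{equation}\label{eq:large}
\tilde F(\pm\tau e_1)\ge\eta4^{-s}y^s .
\end{equation}
Replacing $(e_1,e_2)$ by $(-e_1,-e_2)$ if necessary, it suffices to treat the positive sign. Suppose that $k+w=\tau e_1$ and $\tilde f(k)+\tilde g(w)<\eta4^{-s}y^s$. We have $\tilde f(v)\ge\eta4^{-s}y^s$ for $|v|=y/4$, and by convexity for $|v|\ge y/4$. Hence $|k|\le y/4$, and then $|\langle\nu,k\rangle|\le\tau/4$. It follows that $|\langle e_1,k\rangle|\le\tau/4+\theta y/4=\tau/2$, so $\langle e_1,w\rangle\ge\tau/2$. Let $t_0=(d/\delta)^{s-2}\tau/4\le\tau/4$. Lemma \ref{le:glaeser} $iii)$ with the radius $\delta$ and \eqref{eq:four} yield $D\tilde g(t_0e_1)=\delta^{s-2}t_0e_1+\zeta$, where
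\[
|\zeta|\le C\delta^{s/2-1}t_0^{s/2}\le Cd^{s/2-1}\tau^{s/2}=C\theta^{s/2-1}y^{s-1}.
\]
Since $\tilde g$ is convex and nonnegative and $|w-t_0e_1|\le2y$, we obtain
\[
\tilde g(w)\ge\langle D\tilde g(t_0e_1),w-t_0e_1\rangle\ge\delta^{s-2}t_0\,\frac{\tau}{4}-2y|\zeta|=\Big(\frac1{16}-o(1)\Big)y^s .
\]
This contradicts the choice of $w$ and proves \eqref{eq:large}. From \eqref{eq:small} and \eqref{eq:large}, we infer for large $j$ that
\[
F(u+\tau e_1)+F(u-\tau e_1)-2F(u)-D^2F(u)[e_1,e_1]\,\tau^2\ge\eta4^{-s}y^s=\eta4^{-s}\theta^{-s}\tau^s .
\]
As $F$ is of class $\Lip^s$ near $0$, the left-hand side is at most $C\tau^s$ with $C$ independent of $j$. This is impossible, because $\theta\to0$.

\medskip\noindent
\emph{Step 2. If a kernel $g\in C^4$ has a singular Hessian at some point, then there is a convex polynomial $f$ with $F=f\ic g\notin C^4$.}

Assume first that the Hessian is singular but nonzero at some point, which we take to be $0$. After multiplying $g$ by a positive constant and choosing suitable orthonormal coordinates, we have $D^2g(0)e_1=2e_1$, $D^2g(0)e_2=0$ and $\partial_1^2\partial_2g(0)\ge0$. Convexity forces $\partial_2^3g(0)=0$. Let
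\begin{equation}\label{eq:poly}
f(x)=x_1^2(1-x_2)+|x|^4 .
\end{equation}
This polynomial is convex, since $D^2f(x)[v,v]\ge2v_1^2-4|v_1||x||v|+4|x|^2|v|^2\ge0$. We have $J(0)=0$ and $F(0)=0$. Splitting $\pm te_1=(\pm\frac t2e_1+te_2)+(\pm\frac t2e_1-te_2)$ and using \textsc{Taylor}'s formula, we find
\begin{equation}\label{eq:cubic}
F(te_1)+F(-te_1)\le t^2-\tfrac12t^3+O(t^4)\qquad\text{as }t\searrow0 .
\end{equation}
At the point $\frac t2e_1$, both $f$ and $g$ have value $t^2/4+O(t^3)$ and gradient $te_1+O(t^2)$. We evaluate their tangents there at $k=J(te_1)$ and at $te_1-k$, respectively. Since $k\to0$ as $t\to0$, adding the results gives
\[
F(te_1)\ge\tfrac12t^2-O(t^2)(|k|+|t|)=\tfrac12t^2-o(t^2).
\]
If $F$ were of class $C^3$, we would have $\partial_1^2F(0)\ge1$ and thus $F(te_1)+F(-te_1)\ge t^2-o(t^3)$, contradicting \eqref{eq:cubic}.

It remains to treat the case in which the Hessian is everywhere positive definite or zero, and $D^2g(0)=0$. Then $D^3g(0)=0$ by convexity, so $g(z)\le L|z|^4$ near $0$ for some $L>0$. Let
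\begin{equation}\label{eq:poly2}
f(x)=\tfrac12x_1^2+2Lx_2^4,
\end{equation}
and suppose that $F\in C^4$. From $0\le F\le g$, we get $\partial_2^4F(0)\le24L$. The convex function $t\mapsto g^*(te_1)$ is twice differentiable at almost every $t$. For such $t$, the Hessian of $g$ at $z_t=Dg^*(te_1)$ does not vanish. Otherwise, testing the supremum defining $g^*$ with $z_t+N\tau e_1$ would give, for every $N$,
\[
g^*((t+\tau)e_1)\ge g^*(te_1)+\tau\langle e_1,z_t\rangle+N\tau^2-o(\tau^2)\qquad\text{as }\tau\to0 .
\]
Thus $D^2g(z_t)$ is positive definite. At $u_t=te_1+z_t$, we have $J(u_t)=te_1$ and $\tilde f=f$, so $\tilde F(\tau e_2)\le2L\tau^4$. The optimal splitting $\tau e_2=k+w$ therefore satisfies $\tilde g(w)\le2L\tau^4$, whence $w=O(\tau^2)$ and $\tilde F(\tau e_2)\ge2L(\tau-w_2)^4=2L\tau^4+O(|\tau|^5)$. Consequently, $\partial_2^4F(u_t)=48L$. Since $u_t\to0$ as $t\to0$, the derivative $\partial_2^4F$ is discontinuous at $0$, a contradiction.

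\medskip\noindent
\emph{Step 3. Reduction to smooth kernels.}

Let $g$ be any kernel on $\R^n$, and put $q=\frac12|\cdot|^2$ and $G=q\ic g$. Then $G^*=g^*+q$, so $G$ is a kernel, and
\[
f\ic G=(f\ic q)\ic g .
\]
By Theorem \ref{thm:suff} $i)$, the function $f\ic q$ belongs to each of the classes considered there whenever $f$ does.

Suppose that $g$ preserves $\Lip^s$. Then $G\in\Lip^s$, and $G$ preserves $\Lip^s$. If $s\le4$, then $G$ has locally bounded eccentricity by Step 1. If $s>4$, then $D^2G$ is everywhere positive definite by Step 2. Let $\xi\in\R^n$ and $v=\xi+Dg^*(\xi)$, so that $DG(v)=\xi$. If $D^2G(v)$ is positive definite, the inverse function theorem shows that $DG^*=(DG)^{-1}$ is of class $\Lip^{s-1}$ near $\xi$, and $i)$ holds. Otherwise, $s\le4$ and $D^2G(v)=0$. In this case, $\Theta=I-DG$ is a local diffeomorphism of class $\Lip^{s-1}$ near $v$, with $\Theta(v)=Dg^*(\xi)$. By Lemma \ref{le:basic}, $DG\circ\Theta^{-1}$ is a selection of $\partial g$. It is continuous and hence equal to $Dg$. Therefore $g$ is of class $\Lip^s$ near $Dg^*(\xi)$, and $D^2g\circ\Theta=D^2G\,(I-D^2G)^{-1}$. This gives bounded eccentricity, and $ii)$ holds.

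Similarly, if $g$ preserves $C^k$ with $k\ge4$, then $G\in C^k$ has a positive definite Hessian, and so $g^*=G^*-q\in C^k$. Finally, let $g^*\notin C^4$. Then either $q\ic g\notin C^4$, or $G\in C^4$ has a singular Hessian somewhere. In the latter case, Step 2 provides a convex polynomial $f$ with $(f\ic q)\ic g\notin C^4$, and $f\ic q$ is real-analytic.
\end{proof}

In particular, for $2<s\le4$, a kernel of class $\Lip^s$ on $\R^n$ preserves $\Lip^s$ exactly when its gradient is locally quasiconformal. In one variable, \eqref{eq:ecc} holds automatically, in agreement with the positive results for plane convex bodies. The restriction $n\ge2$ cannot be dropped, since by those results the kernel $t^4$ preserves $C^4$ on $\R$.

We now return to the $p$-\textsc{Moreau--Yosida} regularization and set
\[
s(p)=\begin{cases}
\infty&\text{if }p^*\text{ is an even integer},\\
p^*&\text{if }p<2\text{ and }p^*\text{ is not an even integer},\\
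\min\{p,4\}&\text{if }p>2 .
\end{cases}
\]

\begin{thm}\label{thm:pMY}
Let $X$ be a strictly convex, reflexive \textsc{Banach} space with $\dim X\ge2$, and let $p>1$, $\varepsilon>0$ and $s>2$. Consider the property
\begin{equation}\tag{P}
f_\varepsilon\in\Lip^s(X)\quad\text{for every convex }f\in\Lip^s(X).
\end{equation}
\begin{itemize}
\item[$i)$] If $\dim X<\infty$, then {\rm(P)} holds if and only if at least one of the following holds:
\begin{itemize}
\item[$a)$] $\|\cdot\|_*^{p^*}\in\Lip^s(X^*)$,
\item[$b)$] $s\le\min\{p,4\}$, and on $X\setminus\{0\}$ the function $\|\cdot\|^2$ is of class $\Lip^s$ and has a positive definite Hessian.
\end{itemize}
\item[$ii)$] If $X$ is a \textsc{Hilbert} space, then {\rm(P)} holds if and only if $s\le s(p)$. For $p\ge4$, there is a convex polynomial $f$ of degree four with $f_\varepsilon\notin C^4$.
\item[$iii)$] If $X=L^r$ with $2<r<\infty$, then {\rm(P)} fails for all $p$ and $s$. If $X=L^p$ with $p<2$, then {\rm(P)} holds if and only if $s\le s(p)$.
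\item[$iv)$] If $p=2$, then {\rm(P)} holds if and only if $X$ is a \textsc{Hilbert} space.
\end{itemize}
\end{thm}

\begin{proof}
Let $g$ be given by \eqref{eq:pkernel}.

Ad $i)$. Condition $a)$ suffices by Theorem \ref{thm:suff} $i)$. For $z\ne0$, the Hessians of $g$ and of $\|\cdot\|^2$ are positive definite simultaneously. Under $b)$, homogeneity of degree $p\ge s$ gives $g\in\Lip^s(X)$ and $D^2g(0)=0$. Compactness of the unit sphere gives \eqref{eq:ecc} on $X$, so Theorem \ref{thm:suff} $ii)$ applies.

Conversely, assume (P) and apply Theorem \ref{thm:main} at $\xi=0$. By homogeneity, either $a)$ holds, or $s\le4$ and $g\in\Lip^s(X)$ has bounded eccentricity on $X$. In the latter case, $t\mapsto|t|^p$ is of class $\Lip^s$, so $p\ge s$ or $p=2$. If $p=2$, then $g$ is twice differentiable at $0$ and hence a quadratic form, so $a)$ holds. If $p\ge s$, then $D^2g(z)[z,z]>0$ for $z\ne0$, and \eqref{eq:ecc} gives $b)$.

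For the remaining assertions, let $T:X\to Y$ be the quotient map onto a two-dimensional quotient. The space $Y$ is strictly convex, because elements of $Y$ have preimages of the same norm. For convex $\phi:Y\to\R$, the definition of the quotient norm gives $(\phi\circ T)_\varepsilon=\phi_\varepsilon\circ T$. Since $T$ has a linear right inverse, (P) passes from $X$ to $Y$.

Ad $ii)$. On a \textsc{Hilbert} space, $\|\cdot\|^a\in\Lip^s$ if and only if $s\le a$ or $a$ is an even integer. For $p>2$, the kernel satisfies \eqref{eq:ecc} with $E=p-1$. Hence Theorem \ref{thm:suff} gives sufficiency, and $i)$ for the Euclidean plane gives necessity. For $p\ge4$, the second case of Step 2 above applies to $g$ on the plane, and we compose \eqref{eq:poly2} with $T$.

Ad $iii)$. The plane $\ell^r_2$ is a quotient of $L^r$. For $r>2$, its dual norm is not twice differentiable at $(1,0)$, and the square of its norm has a singular Hessian there. So both $a)$ and $b)$ fail. For $r=p<2$, condition $b)$ fails and $a)$ forces $s\le s(p)$. Conversely, for such $s$ the functional $\xi\mapsto\int|\xi|^{p^*}$ is of class $\Lip^s$ on $L^{p^*}$, by \textsc{Taylor}'s formula, \textsc{H\"older}'s inequality and \eqref{eq:taylor}. Thus Theorem \ref{thm:suff} $i)$ applies.

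Ad $iv)$. If (P) holds with $p=2$, then $a)$ holds for every two-dimensional quotient of $X$. Hence $\|\cdot\|_*^2$ is a quadratic form on every two-dimensional subspace of $X^*$. By the parallelogram law, $X^*$ and $X$ are \textsc{Hilbert} spaces. The converse is contained in $ii)$.
\end{proof}

Smoothness of the kernel alone is thus a poor guide. On $L^4$ with $p=4$, the kernel is a polynomial, yet no class $\Lip^s$ with $s>2$ is preserved. On $L^{4/3}$ with $p=4/3$, the kernel is not twice differentiable, yet every class is preserved.

The results can also be read as statements about the \textsc{Hamilton--Jacobi} equation
\[
\partial_tu+H(D_xu)=0\quad\text{in }(0,\infty)\times\R^n,\qquad u(0,\cdot)=f,
\]
where $n\ge2$ and $H\in C^1$ is convex and superlinear. Its \textsc{Lax--Oleinik} solution is $u(t,\cdot)=f\ic(tH)^*$. By Theorem \ref{thm:main}, all convex initial data of class $C^4$ remain of class $C^4$ if and only if $H\in C^4$. In contrast, convex data of class $C^{3,1}_{\rm loc}$ keep their regularity under $H(\xi)=|\xi|^{p^*}/p^*$ for every $p\ge4$, although these Hamiltonians are not even of class $C^2$.

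We have not characterized the kernels that preserve the two integer classes $C^2$ and $C^3$. Nor do we claim that the conditions of Theorem \ref{thm:suff} are necessary in every infinite-dimensional space, since our counterexamples reach such spaces only through finite-dimensional quotients.

\begin{thebibliography}{99}\small
\bibitem{BK} M.~Ba\v{c}\'ak and U.~Kohlenbach. On proximal mappings with Young functions in uniformly convex Banach spaces. arXiv:1709.04700.
\bibitem{Ba} A.~Bacho. A generalization of the Moreau--Yosida regularization. arXiv preprint, January 2022.
\bibitem{BJ} I.~Belegradek and Z.~Jiang. Smoothness of Minkowski sum and generic rotations. arXiv:1607.02753.
\bibitem{B1} J.~Boman. The sum of two plane convex $C^\infty$ sets is not always $C^5$. \emph{Math. Scand.} 66 (1990), 216--224.
\bibitem{B2} J.~Boman. Smoothness of sums of convex sets with real analytic boundaries. \emph{Math. Scand.} 66 (1990), 225--230.
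\bibitem{Gh} M.~Ghomi. Deformations of unbounded convex bodies and hypersurfaces. arXiv:0912.2780.
\bibitem{Gl} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13 (1963), 203--210.
\bibitem{KA} A.~Kabgani and M.~Ahookhosh. Moreau envelope and proximal-point methods under the lens of high-order regularization. arXiv:2503.04577.
\bibitem{KZA} A.~Kabgani, M.~Zamani and M.~Ahookhosh. Difference-of-convex optimization via inexact smoothing descent methods: difference of high-order Moreau envelopes. arXiv:2606.30991.
\bibitem{K1} C.~O.~Kiselman. How smooth is the shadow of a smooth convex body? \emph{J. London Math. Soc.} 33 (1986), 101--109.
\bibitem{K2} C.~O.~Kiselman. Smoothness of vector sums of plane convex sets. \emph{Math. Scand.} 60 (1987), 239--252.
\bibitem{K3} C.~O.~Kiselman. Regularity classes for operations in convexity theory. \emph{Kodai Math. J.} 15 (1992), 354--374.
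\bibitem{KM} L.~V.~Kovalev and D.~Maldonado. Mappings with convex potentials and the quasiconformal Jacobian problem. \emph{Illinois J. Math.} 49 (2005), 1039--1060.
\bibitem{KP} S.~G.~Krantz and H.~R.~Parks. On the vector sum of two convex sets in space. \emph{Canad. J. Math.} 43 (1991), 347--355.
\bibitem{LS} C.~Lemar\'echal and C.~Sagastiz\'abal. Practical aspects of the Moreau--Yosida regularization: theoretical preliminaries. \emph{SIAM J. Optim.} 7 (1997), 367--385.
\end{thebibliography}

\end{document}
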